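# Inverse linear quadratic control of mean-field backward stochastic differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the optimal controls of an indefinite linear quadratic (LQ) problem for a mean-field backward stochastic differential equation (BSDE) determine its cost functional. The state equation is known, and the costs are uniformly convex with bounded, deterministic, time-dependent weights. Two operations never change the optimal controls: positive scaling, and the Itô transformation used in the equivalent cost functional method. Assuming controllability, injective control matrices and a spanning condition on optimal trajectories, we prove that there is only one further possibility, which is to split the problem into independent subproblems and multiply each by a positive constant. Under an additional excitation and irreducibility condition, the optimal controls for $2n+m$ generic terminal values determine all the weights up to the two trivial operations, and no smaller number does. Here $n$ and $m$ are the dimensions of the state and the control. All these conditions hold for almost every uniformly convex time-invariant problem with $m\le n$.

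## 1. Introduction

Control problems whose dynamics and cost involve expectations are a standard model for large interacting populations. Yong [1] developed their LQ theory for forward equations, and Buckdahn, Li and Peng [2] studied mean-field BSDEs. LQ control of BSDEs was solved by Lim and Zhou [3]. It was extended to the mean-field case by Li, Sun and Xiong [4] and, with random coefficients, by Xiong, Xu and Yang [5].

It has been known since Chen, Li and Zhou [6] that the weights of a stochastic LQ problem need not be positive. Indefinite backward problems were solved under uniform convexity in [7, 8], and with mean-field terms by Wang and Zhang [9]. One tool in [9] is the equivalent cost functional method of Yu [10]. Itô's formula, applied to a quadratic form in the state with coefficients $h=(H,\tilde H)$, turns a cost $J$ into a cost $J_h$ with different weights and the same optimal controls.

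We study the converse. *If two costs have the same optimal control for every terminal value, must one be a positive multiple of a transform $J_h$ of the other? If so, how many terminal values have to be examined?* In the financial reading of the model, this asks whether the way an agent funds a few contingent claims reveals the agent's criterion.

Inverse LQ problems go back to Kalman [11]. Identification and non-uniqueness of weights are studied in [12] for deterministic systems, in [13, 14, 15] for forward stochastic systems, and in [16] for mean-field games. For forward systems with a free endpoint, general time-dependent weights cannot be identified: the costs $\mathbb E\int_0^T\langle R(t)(u-FX),u-FX\rangle dt$ have the same optimal controls for every uniformly positive $R(\cdot)$. The closest earlier result is due to Jean and Maslovskaya [17]. For deterministic time-invariant problems with prescribed endpoints, they show that the cost is unique in a canonical class unless the problem has a product structure. Related results in Riemannian and sub-Riemannian geometry are discussed in [18]. We know of no such result for BSDEs.

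Our results are the following. All costs are assumed uniformly convex.

(i) Under a controllability assumption (A4) and a spanning assumption (A5), Theorem 3.1 describes all costs with the same optimal controls as $J$. The weights may be indefinite and merely measurable in time. When the control matrices have bounded inverses, Corollary 3.1 gives a necessary and sufficient condition for the family $cJ_h$ to be exhaustive, with no further assumption.

(ii) Under A4 and an excitation and irreducibility assumption (A6), one terminal value determines the weights of the part of the cost without mean-field terms, up to scaling and transformation. This terminal value can be chosen independently of the problem.

(iii) Under A4–A6, exactly $2n+m$ terminal values are needed to determine all the weights in the same sense (Theorem 4.1). These assumptions are generic among time-invariant problems with $m\le n$ (Proposition 4.1). The competing costs may still depend on time.

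The plan of relating two adjoint variables and extracting a product structure comes from [17, 18]. Conservation of the spectrum of a matrix comparing two Hamiltonian structures is familiar from the theory of equivalent Lagrangians [19]. Our rich terminal values play the role of persistently exciting inputs [20]. The feature special to BSDEs is that $Z$ is a free input of the optimality system.

Section 2 states the problem. Section 3 contains the classification, and Section 4 treats finitely many terminal values. Section 5 applies the results to the two examples of [9], and Section 6 concludes.

## 2. Problem formulation and preliminaries

Let $W$ be a real Brownian motion on $[0,T]$ with augmented filtration $\mathbb F=\{\mathcal F_t\}$. Let $\mathbb F^s=\{\mathcal F^s_t\}_{t\ge s}$ be the augmented filtration of $W-W(s)$. All processes are progressively measurable and square integrable. We write $\mathbb S^n$ for the symmetric $n\times n$ matrices and $\Sigma$ for the Lipschitz maps $[0,T]\to\mathbb S^n$.

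Put $\bar\xi=\mathbb E\xi$ and $\check\xi=\xi-\bar\xi$. A bold letter denotes a pair of matrices $\mathbf F=(F,\tilde F)$, acting by
$$\mathbf F\xi=F\check\xi+\tilde F\bar\xi .$$
Products, transposes and inverses of pairs are taken componentwise. In the notation of [9], $\tilde F=F+\widehat F$.

The state equation is
$$dY=(\mathbf AY+\mathbf CZ+\mathbf Bu)\,dt+Z\,dW,\qquad Y(T)=\zeta\in L^2(\mathcal F_T;\mathbb R^n),\tag{2.1}$$
where $u$ takes values in $\mathbb R^m$.

**Assumption A1.** $\mathbf A,\mathbf B,\mathbf C$ are deterministic, bounded and measurable.

Then (2.1) has a unique solution, which depends boundedly on $(\zeta,u)$ [4, Theorem 2.1]. We call $\theta=(Y,Z,u)$ a *triple*, and a *null triple* if $Y(T)=0$. The cost is
$$J(\zeta;u)=\frac12\langle GY(0),Y(0)\rangle+\frac12\mathbb E\int_0^T\langle\mathbf M\theta,\theta\rangle dt,\qquad
\mathbf M=\begin{pmatrix}\mathbf Q&\mathbf S_1&\mathbf S_2\\ \mathbf S_1^\top&\mathbf R_{11}&\mathbf R_{12}\\ \mathbf S_2^\top&\mathbf R_{12}^\top&\mathbf R_{22}\end{pmatrix}.\tag{2.2}$$
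One initial weight is enough because $Y(0)$ is deterministic.

**Assumption A2.** $G\in\mathbb S^n$ and $M,\tilde M\in L^\infty(0,T;\mathbb S^{2n+m})$.

**Assumption A3.** There is $\alpha>0$ such that $2J(0;u)\ge\alpha\,\mathbb E\int_0^T|u|^2dt$ for all $u$.

A cost satisfying A2 and A3 is called *regular*. It has a unique optimal triple for each $\zeta$, and this triple is a bounded linear function of $\zeta$. A triple is optimal exactly when it is orthogonal to all null triples for the bilinear form of $J$. Equality of costs will always mean equality of the weights $(G,M,\tilde M)$ almost everywhere.

For $h=(H,\tilde H)\in\Sigma^2$ set
$$\Gamma(H)=\begin{pmatrix}\dot H+HA+A^\top H&HC&HB\\ C^\top H&H&0\\ B^\top H&0&0\end{pmatrix},\quad
\tilde\Gamma(h)=\begin{pmatrix}\dot{\tilde H}+\tilde H\tilde A+\tilde A^\top\tilde H&\tilde H\tilde C&\tilde H\tilde B\\ \tilde C^\top\tilde H&H&0\\ \tilde B^\top\tilde H&0&0\end{pmatrix}.\tag{2.3}$$
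Let $J_h$ have weights $(G+\tilde H(0),\,M+\Gamma(H),\,\tilde M+\tilde\Gamma(h))$. This is the family of [9, Section 4], with Lipschitz $h$ to suit measurable weights. Letting $h$ act as a pair, Itô's formula gives
$$J_h(\zeta;u)=J(\zeta;u)+\tfrac12\mathbb E\langle h(T)\zeta,\zeta\rangle .\tag{2.4}$$

Two regular costs are *equivalent* if their optimal controls agree for every $\zeta$. A set $\mathcal Z$ of terminal values *determines* $J$ if every regular cost with the same optimal controls as $J$ on $\mathcal Z$ equals $cJ_h$ for some $c>0$ and $h\in\Sigma^2$. We call $J$ *rigid* if the set of all terminal values determines it.

**Problem (IBLQ).** Find all regular costs equivalent to $J$, and the smallest sets that determine $J$.

**Remark 2.1.** With the nonhomogeneous terms allowed in [9], the optimal control is affine in $\zeta$, and its linear part is the optimal control of the problem above. One more observation, at $\zeta=0$, therefore reduces the identification of the quadratic weights to our setting.

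We use two systems on a subinterval $[s,T]$, both with $\mathbb F^s$-adapted processes. The *full system* has the coefficients above. The *classical system* is obtained by replacing each pair $(F,\tilde F)$ by $(F,F)$, so it has no mean-field terms.

In either system, an *adjoint* of a triple $\theta$ is a solution $X$ of the first equation below, and $\rho$ is its *residual*:
$$dX=-\big(\mathbf A^\top X+(\mathbf M\theta)_1\big)dt-\big(\mathbf C^\top X+(\mathbf M\theta)_2\big)dW,\qquad \rho=\mathbf B^\top X+(\mathbf M\theta)_3 .\tag{2.5}$$
Here subscripts denote blocks. For any other triple $\theta_1=(Y_1,Z_1,u_1)$, Itô's formula gives
$$\mathbb E\int_s^t\langle\mathbf M\theta,\theta_1\rangle dr=\mathbb E\langle X(s),Y_1(s)\rangle-\mathbb E\langle X(t),Y_1(t)\rangle+\mathbb E\int_s^t\langle\rho,u_1\rangle dr.\tag{2.6}$$
We call $(\theta,X)$ an *extremal* if $\rho=0$. By (2.6), the optimal triples are exactly those of the full extremals on $[0,T]$ with $X(0)=-GY(0)$, as in [9, Theorem 2.1]. Substitution shows that $(\theta,X)$ is an extremal of $J$ if and only if $(\theta,X-hY)$ is an extremal of $J_h$.

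**Lemma 2.1.** *Let A1–A3 hold, and put $\sigma_s=\operatorname{sgn}W(s)$ for $s>0$.*

*(i) $R_{22}\ge\alpha I$ and $\tilde R_{22}\ge\alpha I$ almost everywhere.*

*(ii) Let $\theta$ be a classical triple on $[s,T]$ with $Y(s)=0$. Then $\sigma_s\theta$, extended by zero to $[0,s]$, is a triple of (2.1). If $\theta$ is null, then $\mathbb E\int_s^T\langle M\theta,\theta\rangle dt\ge\alpha\mathbb E\int_s^T|u|^2dt$. If $(\theta,X)$ is an extremal with $X(s)=0$, then $\sigma_s\theta$ is optimal.*

*Proof.* For (i), take $\zeta=0$ and $u=\sigma_sv\mathbf 1_{[s,s+\varepsilon]}$ with $v\in\mathbb R^m$. On $[s,T]$ we have $Z=0$ and $Y=O(\varepsilon)$. The BSDE estimate then shows that $(Y,Z)$ has norm $O(\varepsilon)$ on $[0,s]$. Hence
$$2J(0;u)=\int_s^{s+\varepsilon}\langle R_{22}v,v\rangle dt+O(\varepsilon^2),$$
and A3 gives the first bound at Lebesgue points. Omitting $\sigma_s$ gives the second.

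Part (ii) holds because $\sigma_s$ is centered, independent of $\mathcal F^s_T$, and has square one. ∎

By (i), we may take $u+\mathbf R_{22}^{-1}(\mathbf S_2^\top Y+\mathbf R_{12}^\top Z)$ as a new control, changing the coefficients and all costs accordingly. This is a bounded bijection of triples. It preserves regularity, optimality, the operation $J\mapsto J_h$, and the components $(Y,Z,X)$ of extremals. We therefore assume that $J$ is in *normal form*, meaning $\mathbf S_2=\mathbf R_{12}=0$.

Write $\mathbf S=\mathbf S_1$, $\mathbf N=\mathbf R_{11}$, $\mathbf R=\mathbf R_{22}$ and $\mathbf D=\mathbf B\mathbf R^{-1}\mathbf B^\top$. Extremals are given by $u=-\mathbf R^{-1}\mathbf B^\top X$ and
$$d\begin{pmatrix}Y\\X\end{pmatrix}=\left[\begin{pmatrix}\mathbf A&-\mathbf D\\-\mathbf Q&-\mathbf A^\top\end{pmatrix}\begin{pmatrix}Y\\X\end{pmatrix}+\begin{pmatrix}\mathbf C\\-\mathbf S\end{pmatrix}Z\right]dt+\begin{pmatrix}Z\\-\mathbf S^\top Y-\mathbf C^\top X-\mathbf NZ\end{pmatrix}dW.\tag{2.7}$$
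Denote the pair of square matrices in the drift by $(\mathcal H,\tilde{\mathcal H})$, and their transition matrices by $\Phi(t,s)$ and $\tilde\Phi(t,s)$. The transition matrices are symplectic.

We read (2.7) as a forward equation with free input $Z$. Every $y\in\mathbb R^n$ and every $Z$ produce an optimal triple, starting from $(Y,X)(0)=(y,-Gy)$.

**Remark 2.2 (comparison of coefficients).** On $[s,T]$, take the $2n$ extremals with $Z=0$ and basis vectors as initial values, and the $n$ extremals with zero initial value and $Z\equiv e_i$. Their means $(\bar Y,\bar X,\bar Z)(t)$ span $\mathbb R^{3n}$ for every $t\ge s$. So if a deterministic matrix function $F$ annihilates $(Y,X,Z)$ along all classical extremals, then $F=0$ a.e. on $[s,T]$. If a pair $\mathbf F$ does so along all full extremals, then $\tilde F=0$ a.e. on $[s,T]$.

The classification uses two more assumptions. Neither is affected by the change of control or by $J\mapsto J_h$.

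**Assumption A4.** $B(t)$ and $\tilde B(t)$ are injective for a.e. $t$. For every $s\in[0,T)$ and $y\in\mathbb R^n$, both the classical and the full system on $[s,T]$ have a null triple with $Y(s)=y$.

**Assumption A5.** For every $t\in(0,T)$, the means of $(Y(t),X(t))$ over all optimal triples span $\mathbb R^{2n}$. So do the ranges of the covariance matrices of $(Y(t),X(t))$.

## 3. Equivalent cost functionals and splittings

Throughout this section $J'$ is a second regular cost for the same state equation. Primes mark the objects belonging to it. In particular, $\Phi'$ and $\tilde\Phi'$ come from the normal form of $J'$.

### 3.1. Connections between the two adjoint processes

For $s<t$, $\chi\in L^2(\mathcal F^s_t;\mathbb R)$ and $\xi\in L^2(\mathcal F^s_T)$, define the *slice of $\xi$ at time $t$* by
$$\xi^\chi=\mathbb E[\chi\xi\mid\mathcal F^t_T].$$
This is the partial inner product with $\chi$ in $L^2(\mathcal F^s_T)=L^2(\mathcal F^s_t)\otimes L^2(\mathcal F^t_T)$. It is bounded on $L^2$ and commutes with Lebesgue and Itô integration over subintervals of $[t,T]$. Moreover,
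$$(\mathbf F\xi)^\chi=F\xi^\chi+(\tilde F-F)\bar\xi\,\mathbb E\chi .$$
Slicing therefore maps extremals on $[s,T]$ to extremals on $[t,T]$ in three cases:

- classical to classical, for every $\chi$;
- full to classical, if $\mathbb E\chi=0$;
- full to full, if $\chi=1$.

The new initial value is $\mathbb E[\chi(Y,X)(t)]$.

Call $(\theta,X,X')$ a *common extremal* if $(\theta,X)$ is an extremal of $J$ and $(\theta,X')$ is an extremal of $J'$. On $[t,T]$ it is determined by its data $(y,x,x',Z)$, where $(y,x,x')=(Y,X,X')(t)$. Let $\mathcal E_t$ and $\tilde{\mathcal E}_t$ be the sets of data of classical and of full common extremals. They are closed subspaces of $\mathbb R^{3n}\times L^2_{\mathbb F^t}(t,T;\mathbb R^n)$.

Such a subspace is called *complete* if it contains every $(0,0,0,Z)$ and its projection on $(y,x)$ is all of $\mathbb R^{2n}$.

**Lemma 3.1.** *Let A1–A4 hold.*

*(i) Suppose that $\mathcal E_t$ is complete for all $t\in(0,T)$. Then there are Lipschitz matrix functions $K,L$ on $[0,T]$ such that $\mathcal E_t=\{x'=L(t)x-K(t)y\}$. The substitution $X'=LX-KY$ turns every classical extremal of $J$ on $[s,T]$, $s>0$, into one of $J'$. Furthermore,*
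$$\Lambda(t)\Phi(t,s)=\Phi'(t,s)\Lambda(s),\qquad\text{where }\Lambda=\begin{pmatrix}I&0\\-K&L\end{pmatrix},\tag{3.1}$$
$$R_{11}'=LN+K\quad\text{a.e.}\tag{3.2}$$

*(ii) Suppose that A5 holds and that $J'$ is equivalent to $J$. Then (i) applies. There are also Lipschitz $\tilde K,\tilde L$, satisfying (3.1) with tildes, such that $X'=\mathbf LX-\mathbf KY$ turns every full extremal of $J$ on $[s,T]$, $s\ge0$, into one of $J'$. Moreover,*
$$G'=\tilde L(0)G+\tilde K(0).\tag{3.3}$$

*Proof.* (i) Suppose $(0,0,x',0)\in\mathcal E_t$. Then $\theta=0$. Apply (2.6) for $J'$ with the null triples given by A4. This yields $\langle x',y\rangle=0$ for all $y$, so $x'=0$. Together with completeness, this shows that $\mathcal E_t$ is a graph of the stated form for each $t\in(0,T)$.

Any classical extremal of $J$ on $[s,T]$ therefore extends to a common one. Its slices at time $t$ lie in $\mathcal E_t$, so $\mathbb E[\chi(X'-LX+KY)(t)]=0$ for all $\chi$. Hence $X'=LX-KY$.

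When $Z=0$, the means of $(Y,X)$ and of $(Y,X')$ evolve by $\Phi$ and $\Phi'$. This proves (3.1) on $(0,T)$, and (3.1) gives $\Lambda$ a Lipschitz extension to $[0,T]$. Comparing the coefficients of $Z\,dW$ in $X'=LX-KY$ gives (3.2).

(ii) Every optimal triple now gives a common extremal. By A5, the slices of these show that $\mathcal E_t$ and $\tilde{\mathcal E}_t$ project onto $\mathbb R^{2n}$.

Let $v$ be $\mathbb F^t$-adapted, and let $\chi$ be $\sigma_t$ or $1$. Take the optimal triple with $Y(0)=0$ and $Z=\chi v\mathbf 1_{[t,T]}$. Its slice by $\chi$ has data $(0,0,0,v)$. Thus both spaces are complete.

The argument of (i), applied to $\tilde{\mathcal E}_t$, gives $\tilde K,\tilde L$ and (3.1) with tildes. Slicing by $1$ and by centered $\chi$ gives $X'=\mathbf LX-\mathbf KY$ for all full common extremals.

The assertion that $\mathbf LX-\mathbf KY$ solves (2.5) for $J'$ with zero residual consists of three pointwise linear identities in $(Y,X,Z)$. They hold along all classical and all full extremals on $[s,T]$ with $s>0$. By Remark 2.2 their coefficients vanish a.e., so they also hold for $s=0$.

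Finally, evaluate $\bar X'=\tilde L\bar X-\tilde K\bar Y$ at $t=0$ along optimal triples. This gives (3.3). ∎

### 3.2. Reductions of Problem (IBLQ)

The next result uses uniform convexity to control the spectrum of $L$ and to absorb $K$ into transformations of the two costs.

**Proposition 3.1.** *In the setting of Lemma 3.1(i), there is a polynomial $p$, whose roots are all simple and positive, such that $p(L(t))=0$ for all $t$. There are also $H,H'\in\Sigma$ with $K=LH-H'$. In the setting of Lemma 3.1(ii), the same conclusions hold for $\tilde L,\tilde K$.*

*Proof.* **Step 1: positivity at one time.** Fix $t_0\in(0,T)$ that is a Lebesgue point of $N$ and $R'_{11}$ and at which (3.2) holds. Minimize $\mathbb E\int_{t_0}^T\langle M\theta,\theta\rangle dt$ over classical null triples with $Y(t_0)=y$. By A4 and Lemma 2.1(ii), there is a unique minimizer $\theta^y$, and it is linear in $y$. Write the minimum as $\langle Py,y\rangle$ with $P\in\mathbb S^n$. For every classical null triple $\theta_1$,
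$$\mathbb E\int_{t_0}^T\langle M\theta^y,\theta_1\rangle dt=\langle Py,Y_1(t_0)\rangle .$$
By (2.6), $\theta^y$ and its adjoint starting from $Py$ form an extremal. By Lemma 3.1, $\theta^y$ is also extremal for $J'$, with adjoint starting from $(LP-K)y$. Applying (2.6) to $J'$ shows that $\theta^y$ solves the same minimization for $J'$, and that $P'=LP-K$. With (3.2) we obtain
$$R_{11}'+P'=L(N+P)\quad\text{at }t_0 .$$

We claim that $N(t_0)+P>0$. Fix $v\ne0$ and build a classical null triple on $[t_0-\varepsilon,T]$ as follows. Start from $0$, use $Z=v$ and $u=0$ until $t_0$, and continue with $\sum_iY_i(t_0)\theta^{e_i}$. Here $Y(t_0)$ is independent of the $\theta^{e_i}$, and
$$\mathbb E[Y(t_0)Y(t_0)^\top]=\varepsilon vv^\top+O(\varepsilon^{3/2}).$$
Apply Lemma 2.1(ii), divide by $\varepsilon$ and let $\varepsilon\to0$. This gives
$$\langle(N(t_0)+P)v,v\rangle\ge\alpha\,\mathbb E\int_{t_0}^T|u^v|^2dt>0,$$
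because a null triple with zero control vanishes.

The same argument gives $R_{11}'(t_0)+P'>0$. So $L(t_0)$ is a product of two positive definite matrices, and is therefore diagonalizable with positive eigenvalues. Let $p$ be its minimal polynomial.

**Step 2: propagation in time.** Put $\Delta=K^\top-K$ and
$$\mathbb J=\begin{pmatrix}0&I\\-I&0\end{pmatrix},\qquad \mathcal T=\mathbb J^{-1}\Lambda^\top\mathbb J\Lambda=\begin{pmatrix}L^\top&0\\\Delta&L\end{pmatrix}.$$
Since $\Phi$ and $\Phi'$ are symplectic, (3.1) gives $\mathcal T(t)=\Phi(t,t_0)\mathcal T(t_0)\Phi(t,t_0)^{-1}$. At $t_0$, equation (3.2) gives $\Delta=LN-NL^\top$, and hence
$$\mathcal T(t_0)=\begin{pmatrix}I&0\\-N&I\end{pmatrix}\begin{pmatrix}L^\top&0\\0&L\end{pmatrix}\begin{pmatrix}I&0\\N&I\end{pmatrix}.$$
Thus $p(\mathcal T(t))=0$ for all $t$. In particular $p(L(t))=0$.

**Step 3: removal of $K$.** Let $c_i$ be the roots of $p$, and let $\ell_i(t)$ be the corresponding spectral projections of $L(t)$. They are fixed polynomials in $L(t)$, hence Lipschitz. Multiply the lower left block of $p(\mathcal T)=0$ by $\ell_i$ on the left and by $\ell_i^\top$ on the right. The result is $\frac{dp}{dx}(c_i)\,\ell_i\Delta\ell_i^\top=0$, so $\ell_i\Delta\ell_i^\top=0$. Define
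$$H=\sum_{i\ne j}\frac{\ell_i\Delta\ell_j^\top}{c_j-c_i}.$$
Then $H\in\Sigma$ and $LH-HL^\top=-\Delta$. Hence $H'=LH-K$ is symmetric.

**Step 4: the matrices with tildes.** Repeat Steps 1–3 with the full system, with $t_0=0$, with $G,G'$ in place of $N,R'_{11}$, and with (3.3) in place of (3.2). In this case the existence of $\theta^y$ and the positivity of $G+P$ and $G'+P'$ follow directly from A4 and the regularity of the two costs. ∎

Now replace $J$ by $J_h$ and $J'$ by $J'_{h'}$, where $h=(H,\tilde H)$ and $h'=(H',\tilde H')$. In the setting of Lemma 3.1(i) alone, take $\tilde H=\tilde H'=0$. Since
$$X'-H'Y=L(X-HY),$$
and likewise for the tildes in setting (ii), the new costs have $K=0$, and also $\tilde K=0$ in setting (ii). Put the new $J$ in normal form again. This leaves $C$ and $D$ unchanged.

**Proposition 3.2.** *After this reduction, put $U=L^\top$, $V=R^{-1}R_{22}'$ and $\Theta=\operatorname{diag}(U,U,V)$. In the setting of Lemma 3.1(i),*
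$$\dot U=AU-UA,\qquad UC=CU,\qquad UB=BV,\qquad M'=M\Theta.\tag{3.4}$$
*In the setting of Lemma 3.1(ii), put also $\tilde U=\tilde L^\top$, $\tilde V=\tilde R^{-1}\tilde R'_{22}$ and $\tilde\Theta=\operatorname{diag}(\tilde U,U,\tilde V)$. Then*
$$\dot{\tilde U}=\tilde A\tilde U-\tilde U\tilde A,\quad\tilde U\tilde C=\tilde CU,\quad\tilde U\tilde B=\tilde B\tilde V,\quad\tilde M'=\tilde M\tilde\Theta,\quad G'=G\tilde U(0).\tag{3.5}$$

*Proof.* Insert $X'=\mathbf LX$ and $u=-\mathbf R^{-1}\mathbf B^\top X$ in (2.5) for $J'$, and use Remark 2.2. The residual gives
$$\mathbf S_2'=0,\qquad\mathbf R_{12}'=0,\qquad\mathbf B^\top\mathbf L=\mathbf R_{22}'\mathbf R^{-1}\mathbf B^\top .$$
The drift gives
$$\mathbf Q'=\mathbf L\mathbf Q,\qquad\mathbf S_1'=\mathbf L\mathbf S,\qquad\dot{\mathbf L}=\mathbf L\mathbf A^\top-\mathbf A^\top\mathbf L .$$
The diffusion coefficient of $\mathbf LX$ is the single matrix $L$ times that of $X$. So the diffusion gives
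$$\mathbf S_1'^\top=L\mathbf S^\top,\qquad\mathbf R_{11}'=L\mathbf N,\qquad\mathbf C^\top\mathbf L=L\mathbf C^\top .$$
In setting (i) we obtain the first components of these identities. Transposing, and using (3.3), gives (3.4) and (3.5). ∎

### 3.3. The classification

A *splitting* of $J$ into $k$ parts consists of $h\in\Sigma^2$ and pairs $\boldsymbol\Pi_1,\dots,\boldsymbol\Pi_k$ of bounded measurable square matrix functions of size $2n+m$. With $(G_h,\mathbf M_h)$ denoting the weights of $J_h$, we require:

1. $\sum_i\boldsymbol\Pi_i=I$, $\boldsymbol\Pi_i\boldsymbol\Pi_j=\delta_{ij}\boldsymbol\Pi_i$, and each $\boldsymbol\Pi_i$ maps triples to triples.
2. The first block row of $\boldsymbol\Pi_i$ is $(\boldsymbol\pi_i,0,0)$, where the pair $\boldsymbol\pi_i$ is Lipschitz and not identically zero.
3. $G_h\tilde\pi_i(0)$ and $\mathbf M_h\boldsymbol\Pi_i$ are symmetric.

Let $J^i$ be the cost with weights $(G_h\tilde\pi_i(0),\mathbf M_h\boldsymbol\Pi_i)$. As functions of the triple, $J^i(\theta)=J_h(\boldsymbol\Pi_i\theta)$ and $J_h=\sum_iJ^i$. A splitting thus separates both the state equation and the cost into $k$ subproblems that do not interact.

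**Theorem 3.1.** *Let A1–A5 hold. The regular costs equivalent to $J$ are exactly the costs $J'$ such that*
$$J'_{h'}=c_1J^1+\dots+c_kJ^k\tag{3.6}$$
*for some splitting of $J$, some $h'\in\Sigma^2$ and some constants $c_1,\dots,c_k>0$.*

*Proof.* Suppose (3.6) holds. Each $\boldsymbol\Pi_i$ preserves null triples. Hence each $J^i$ is nonnegative on null triples, and there $\sum_ic_iJ^i\ge(\min_ic_i)J_h$. So $J'$ is regular.

If $\theta$ is optimal for $J$ and $\theta_0$ is null, the bilinear forms satisfy $J^i(\theta,\theta_0)=J_h(\theta,\boldsymbol\Pi_i\theta_0)=0$. Thus $\theta$ is optimal for $J'$. This direction uses neither A4 nor A5.

Conversely, let $J'$ be equivalent to $J$, and make the reduction of Section 3.2. By (3.4) and (3.5), for every triple,
$$d(\mathbf UY)=\big(\mathbf A(\mathbf UY)+\mathbf C(UZ)+\mathbf B(\mathbf Vu)\big)dt+UZ\,dW .$$
So $\boldsymbol\Theta=(\Theta,\tilde\Theta)$ maps triples to triples.

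Let $c_1,\dots,c_k$ be the distinct eigenvalues of $U$ and $\tilde U$ taken together, and put $q(x)=\prod_i(x-c_i)$. By Proposition 3.1 and continuity, these eigenvalues are positive and constant in time, and $q(\mathbf U)=0$. Since $\mathbf Bq(\mathbf V)=q(\mathbf U)\mathbf B=0$, injectivity gives $q(\mathbf V)=0$. Thus $q(\boldsymbol\Theta)=0$. Put
$$\boldsymbol\Pi_i=\prod_{j\ne i}\frac{\boldsymbol\Theta-c_jI}{c_i-c_j}.$$
These satisfy conditions 1 and 2. Since $\mathbf M\boldsymbol\Theta=\mathbf M'$ and $G\tilde U(0)=G'$ are symmetric, the same is true with any polynomial in $\boldsymbol\Theta$ or $\tilde U(0)$. This gives condition 3.

Finally, $\boldsymbol\Theta=\sum_ic_i\boldsymbol\Pi_i$ gives (3.6). Returning to the original control conjugates the $\boldsymbol\Pi_i$ and preserves conditions 1–3. ∎

**Corollary 3.1.** *Let A1–A3 hold.*

*(i) Under A4 and A5, $J$ is rigid if and only if it has no splitting with $k\ge2$.*

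*(ii) Suppose that $m=n$ and that $B,\tilde B$ have bounded inverses. Then $J$ is rigid if and only if A5 holds and $J$ has no splitting with $k\ge2$.*

*(iii) If in addition $n=1$, then $J$ is rigid if and only if A5 holds.*

*Proof.* (i) When $k=1$, equation (3.6) reads $J'=c_1J_{h-h'/c_1}$.

Now take a splitting with $k\ge2$ and distinct $c_i$, and suppose that $\sum_ic_iJ^i=cJ_{h''}$. Choose $i$ with $c_i\ne c$, and evaluate both sides on $\boldsymbol\Pi_i\theta_0$ with $\theta_0$ null. By (2.4) and A3, $\boldsymbol\Pi_i\theta_0=0$. By A4, for each $t\in(0,T)$ there are null triples with $Y(t)=y$ and with $Y(t)=\sigma_ty$, for any $y$. Hence $\boldsymbol\pi_i\equiv0$, a contradiction.

(ii) Deterministic controls give A4. It remains to show that $J$ is not rigid when A5 fails.

Suppose that $a\ne0$ annihilates $(\bar Y,\bar X)(t_1)$ for all optimal triples. Switching off the input $Z$ after a time $t<t_1$ shows that $\tilde\Phi(t_1,t)^\top a$ annihilates $(\bar Y,\bar X)(t)$. Since $\bar X=-\tilde B^{-\top}\tilde R\bar u$, we obtain a bounded function $b=(b_1,0,b_3)$, nonzero on $(0,t_1)$ and zero afterwards, with $b^\top\bar\theta=0$ for all optimal triples. Add $bb^\top$ to $\tilde M$.

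If instead the covariance condition fails, we condition on $\mathcal F_t$ and obtain $b^\top\check\theta=0$ in the same way. In that case add $bb^\top$ to $M$.

In both cases the added term is nonnegative and vanishes on optimal triples, so the new cost is equivalent to $J$. Suppose it equals $cJ_h$. One of $R,\tilde R$ is unchanged, so $c=1$. The $(2,2)$, $(3,3)$ and $(1,3)$ blocks of (2.3) then give, in turn, $H=0$, $b_3=0$ and $\tilde H=0$. Hence $b=0$, a contradiction.

(iii) Assume A5, and let $J'$ be equivalent to $J$. In Proposition 3.2, $U$ and $\tilde U$ are now constant scalars. Equation (3.5) and the symmetry of $\tilde M'$ give $(U-\tilde U)\tilde C=(U-\tilde U)\tilde S=0$. If $U\ne\tilde U$, then by (2.7) the means $(\bar Y,\bar X)(t)$ of optimal triples lie on a line, contrary to A5. So $\boldsymbol\Theta=cI$, and $J$ is rigid. The converse is contained in (ii). ∎

## 4. Sufficiency of finitely many terminal values

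Section 3 compares optimal controls for all terminal values. We now determine how many are needed.

Put $s_k=2^{-k}T$ for $k\ge1$. Call $\zeta$ *rich* if, for every $k$, its slices at time $s_k$ by centered $\chi\in L^2(\mathcal F_{s_k})$ are dense in $L^2(\mathcal F^{s_k}_T;\mathbb R^n)$. This notion involves neither the state equation nor the cost.

**Assumption A6.** With $J$ in normal form:

(a) For each $t\in(0,T)$ there is $s\in(0,t)$ such that no nonzero vector of $\mathbb R^{2n}$ is almost surely orthogonal to $(Y(t),X(t))$ for all classical extremals on $[s,T]$ starting from zero.

(b) For $t$ in a set of positive measure, the only matrices $U$ with $UC(t)=C(t)U$ and $UD(t)=D(t)U^\top$ are the multiples of $I$.

Part (b) is automatic when $n=1$. By Lemma 2.1(ii), part (a) implies the covariance half of A5.

**Theorem 4.1.** *Let A1–A4 and A6 hold, and put $d=2n+m$.*

*(i) If a regular cost $J'$ has the same optimal control as $J$ for one rich terminal value, then $M'=c(M+\Gamma(H))$ for some $c>0$ and $H\in\Sigma$.*

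*(ii) Let $\mathcal Z$ be a finite set containing a rich terminal value, and let $\theta^j$ be its optimal triples. Then $\mathcal Z$ determines $J$ if and only if both of the following hold:*
$$\text{the vectors }\bar Y^j(t)\text{ span }\mathbb R^n\text{ for every }t\in[0,T),\tag{4.1}$$
$$\text{the vectors }\bar\theta^j(t)\text{ span }\mathbb R^d\text{ for almost every }t.\tag{4.2}$$

*(iii) No set of fewer than $d$ terminal values determines $J$. If A5 also holds, the $d$-tuples that determine $J$ contain a dense $G_\delta$ subset of $L^2(\mathcal F_T;\mathbb R^n)^d$. In particular, $J$ is then rigid.*

The proof rests on two lemmas.

**Lemma 4.1.** *The rich terminal values form a dense $G_\delta$ set.*

*Proof.* Fix $k$, a target $\eta$ and $\varepsilon>0$. The set of $\zeta$ having a centered slice within $\varepsilon$ of $\eta$ is open. By separability, richness is a countable intersection of such conditions.

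The spaces $L^2(\mathcal F^{s_k}_T;\mathbb R^n)$ increase with $k$. Fix an orthonormal basis of each. Choose unit vectors $\eta_k\in L^2(\mathcal F^{s_k}_T;\mathbb R^n)$ so that every member of every basis occurs infinitely often. Set
$$\chi_k=\operatorname{sgn}\big(W(s_k)-W(s_{k+1})\big),\qquad\zeta^\circ=\sum_{k\ge1}2^{-k}\chi_k\eta_k .$$
Independence of increments gives $\mathbb E[\chi_k\zeta^\circ\mid\mathcal F^{s_k}_T]=2^{-k}\eta_k$. If $k\ge j$ and $\eta_k$ is $\mathcal F^{s_j}_T$-measurable, this is also the slice of $\zeta^\circ$ by $\chi_k$ at time $s_j$. Hence $\zeta^\circ$ is rich.

Using only large $k$, the same computation shows that $\eta+\varepsilon\zeta^\circ$ is rich whenever $\varepsilon\ne0$ and $\eta$ is $\mathcal F^r_T$-measurable for some $r>0$. Such $\eta$ are dense. ∎

**Lemma 4.2.** *Let A1–A3 and A6(a) hold. If a regular cost $J'$ has the same optimal control as $J$ for a rich $\zeta$, then $\mathcal E_t$ is complete for every $t\in(0,T)$.*

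*Proof.* Fix $s=s_k$ and let $\mathcal X=\mathbb R^{3n}\times L^2_{\mathbb F^s}(s,T;\mathbb R^n)$. Define $\Psi(y,x,x',Z)=Y(T)$, the terminal value of the classical extremal of $J$ with data $(y,x,Z)$.

When $y=x=0$, Lemma 2.1(ii) says that $\sigma_s\theta$ is the optimal triple for $\sigma_sY(T)$. So $\|Z\|$ is bounded by a constant times $\|Y(T)\|$. Thus $\Psi$ is bounded below on a closed subspace of finite codimension. It follows that $\ker\Psi$ is finite dimensional and that $\Psi$ maps closed subspaces onto closed subspaces.

By slicing, $\Psi(\mathcal E_s)$ contains every centered slice of $\zeta$. It is therefore dense and closed, so it is the whole space. Consequently $\mathcal X=\mathcal E_s+\ker\Psi$, and $\mathcal E_s$ has finite codimension.

Now fix $t\in(0,T)$ and an $\mathbb F^t$-adapted input $v$, and take $s=s_k<t$. The map
$$\chi\mapsto(0,0,0,\chi v\mathbf 1_{[t,T]})$$
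is linear on the infinite-dimensional space $L^2(\mathcal F^s_t)$. So some $\chi$ with $\mathbb E\chi^2=1$ is mapped into $\mathcal E_s$. Slicing by this $\chi$ at time $t$ gives $(0,0,0,v)\in\mathcal E_t$.

Finally, given $t$, take $s$ from A6(a). We have just shown that $\mathcal E_s$ contains every $(0,0,0,Z)$. By A6(a), the slices of these common extremals at time $t$ have components $(y,x)$ spanning $\mathbb R^{2n}$. ∎

*Proof of Theorem 4.1.* **(i)** By Lemma 4.2 we are in the setting of Lemma 3.1(i), so (3.4) holds after the reduction. In particular $UC=CU$, and
$$UD=BR^{-1}R_{22}'R^{-1}B^\top$$
is symmetric. By A6(b), $U=cI$ at some time, and then at all times by the differential equation for $U$. Proposition 3.1 gives $c>0$, and injectivity of $B$ gives $V=cI$.

In terms of the original costs, $L=cI$, $K=cH-H'\in\Sigma$ and $M'=cM+\Gamma(K)$. This proves (i).

**(ii), sufficiency.** Let $J'$ have the same optimal controls as $J$ on $\mathcal Z$, and keep $c$ and $K$ from (i). The cost $J''=J'-cJ_{(K/c,0)}$ has $M''=0$. Along each $\theta^j$, the process
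$$X''=X'-cX+K\check Y$$
is an adjoint for $J''$ with zero residual and $X''(0)=-G''Y(0)$. Centered slices lie in $\mathcal E_t$, so $\check X'=c\check X-K\check Y$. Hence $X''$ is deterministic.

Let $\mathsf X$ and $\mathsf Y$ be the matrices with columns $X''^{\,j}$ and $\bar Y^j$. By (2.6),
$$-\langle X''^{\,i}(t),\bar Y^j(t)\rangle=\langle G''Y^i(0),Y^j(0)\rangle+\int_0^t\langle\tilde M''\bar\theta^i,\bar\theta^j\rangle dr .$$
So $\mathsf X^\top\mathsf Y$ is symmetric. By (4.1), the function
$$\tilde H=-(\mathsf Y\mathsf Y^\top)^{-1}\mathsf Y\mathsf X^\top$$
is well defined and locally absolutely continuous on $[0,T)$. The symmetry of $\mathsf X^\top\mathsf Y$ gives first $\mathsf X=-\tilde H\mathsf Y$ and then $\tilde H=\tilde H^\top$. At $t=0$ we get $G''=\tilde H(0)$.

Inserting $X''=-\tilde H\bar Y$ in (2.5) yields
$$\big(\tilde M''-\tilde\Gamma(0,\tilde H)\big)\bar\theta^j=0\quad\text{a.e., for all }j.\tag{4.3}$$
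By (4.2), $\tilde M''=\tilde\Gamma(0,\tilde H)$. The $(1,1)$ block of this identity is a linear differential equation for $\tilde H$ with bounded data, so $\tilde H\in\Sigma$. Therefore $J'=cJ_h$ with $h=(K,\tilde H)/c$.

**(ii), necessity.** This part does not use richness. Suppose first that $a\ne0$ annihilates all $\bar Y^j(t_1)$ for some $t_1<T$. Add to $2J$ the term
$$-2\int_{t_1}^T(a^\top\bar Y)\,a^\top(\tilde A\bar Y+\tilde C\bar Z+\tilde B\bar u)\,dt=|a^\top\bar Y(t_1)|^2-|a^\top\bar\zeta|^2 .$$
This changes only $\tilde M$. The new cost is regular and has the same optimal controls on $\mathcal Z$. If it were $cJ_h$, then $c=1$ because $R$ is unchanged. By (2.4), $a^\top\bar Y(t_1)$ would then vanish for all null triples, contrary to A4.

Suppose next that (4.1) holds and (4.2) fails. Choose a bounded measurable $b$, nonzero on a set of positive measure, with $b^\top\bar\theta^j=0$ for all $j$. Adding $bb^\top$ to $\tilde M$ preserves regularity and the optimal controls on $\mathcal Z$. If the result were $cJ_h$, then $c=1$ and $H=0$, because $M$ is unchanged. The last two diagonal blocks of $\tilde\Gamma(0,\tilde H)$ vanish, so $b=(b_1,0,0)$. This contradicts (4.1).

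**(iii)** Fewer than $d$ terminal values cannot satisfy (4.2), which proves the first claim. For the second, by (ii), Lemma 4.1 and Baire's theorem, it suffices to show that the following sets of $d$-tuples are open and dense for each $\delta\in(0,T)$:

- $O_\delta$, the tuples for which $\det(\bar\theta^1,\dots,\bar\theta^d)$ vanishes on a set of times of measure less than $\delta$;
- $O_\delta'$, the tuples for which $\mathsf Y(t)$ has rank $n$ on $[0,T-\delta]$.

If tuples converge, the determinants converge in measure and the matrices $\mathsf Y$ converge uniformly. So both sets are open.

To see that $O_\delta$ is dense, fix $s\in(0,\delta)$. By A5 and the freedom of $Z$, there are finitely many optimal triples whose means $(\bar Y,\bar X,\bar Z)(t)$ span $\mathbb R^{3n}$ for all $t\ge s$. Since $\tilde R^{-1}\tilde B^\top$ is onto, their means $\bar\theta(t)$ span $\mathbb R^d$ for a.e. $t\ge s$. Perturb a given tuple by linear combinations of their terminal values, with coefficient matrix $a$. For a.e. $t\ge s$, the determinant is a nonzero polynomial in $a$. By Fubini's theorem, almost every $a$ gives a tuple in $O_\delta$.

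For $O'_\delta$, use A5, the freedom of $Y(0)$ and compactness to find finitely many optimal triples whose matrix $\mathsf Y_*(t)$ of mean states has rank $n$ on $[0,T-\delta]$. The perturbed matrix is $\mathsf Y+\mathsf Y_*a$, and we restrict to $|a|\le1$. For each $t$ and each unit vector $e\in\mathbb R^n$, the set
$$\{a:\ |e^\top(\mathsf Y(t)+\mathsf Y_*(t)a)|\le\varepsilon\}$$
has measure $O(\varepsilon^d)$, uniformly in $(t,e)$.

The matrices $\mathsf Y$ and $\mathsf Y_*$ have square integrable derivatives, so they are $\frac12$-Hölder continuous. Hence $O(\varepsilon^{-2-(n-1)})$ of these sets cover all $a$ for which the rank drops somewhere. Since $d>n+1$, those $a$ form a null set. Thus $O'_\delta$ is dense. ∎

For constant coefficients, the assumptions can be checked by linear algebra.

**Proposition 4.1.** *Let the state equation and a regular cost $J$ in normal form have constant coefficients, with $B$ and $\tilde B$ injective. Consider Kalman's rank condition for the four pairs*
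$$(A,B),\qquad(\tilde A,\tilde B),\qquad\left(\mathcal H,\begin{pmatrix}C&I\\-S&-N\end{pmatrix}\right),\qquad\left(\tilde{\mathcal H},\begin{pmatrix}\tilde C\\-\tilde S\end{pmatrix}\right).$$
*The first two conditions imply A4, the third implies A6(a), and the last two together imply A5.*

*If $1\le m\le n$, then A4–A6 hold on an open dense subset of full measure of the set of all constant data satisfying A3.*

*Proof.* Deterministic controls with $Z=0$ give A4. Deterministic inputs in (2.7) give the half of A5 concerning means.

For A6(a), suppose that $a^\top(Y,X)(t)=0$ for all classical extremals starting from zero at time $s<t$. Put $a(r)=e^{\mathcal H^\top(t-r)}a$. Switching off the input after $r$ and conditioning gives $a(r)^\top(Y,X)(r)=0$ for all $r\in[s,t]$ and all inputs. The drift and diffusion of this process therefore vanish. Evaluating them at time $r$ for the input $Z=v\mathbf 1_{[r,T]}$ gives
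$$a(r)^\top\begin{pmatrix}C&I\\-S&-N\end{pmatrix}=0,\qquad s<r<t .$$
The rank condition forces $a=0$. This proves A6(a), and with it the other half of A5.

For the last claim, A3 defines a nonempty open set of data. Passing to the normal form, with $\mathbf S_2$ and $\mathbf R_{12}$ kept as parameters, is a rational change of coordinates with rational inverse. Injectivity, the four Kalman conditions and A6(b) each say that a rational matrix function of the data has maximal rank. It suffices to satisfy each of them at one point, where A3 need not hold.

This is clear for injectivity and for the first two pairs. For the third pair, take $A=\operatorname{diag}(1,\dots,n)$, $B=0$, $Q=0$, and let all entries of $C$ and $S$ equal one. The fourth pair is treated in the same way. For A6(b), take $C$ diagonal with distinct entries, $R=I$, and $B$ with positive entries. Then $U$ must be diagonal, and $UD=DU^\top$ makes its diagonal entries equal. ∎

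## 5. Examples

The two scalar examples of [9] fall on opposite sides of Corollary 3.1(iii). In both, $T=1$.

**Example 5.1** ([9, Example 6.2]). Let
$$dY=(Y+\bar Y+u+\bar u+Z)dt+Z\,dW,$$
$$2J=\mathbb E\int_0^1\big(-8YZ-6Yu-2Z^2+u^2+4\bar Y\bar Z-2\bar Y\bar u+\bar Z^2\big)dt .$$
For $h=(3,2)$,
$$2J_h=2Y(0)^2+\mathbb E\int_0^1\big(6\check Y^2-2\check Y\check Z+\check Z^2+\check u^2+8\bar Y^2+2\bar Z^2+\bar u^2\big)dt .$$
This cost is regular and in normal form, with
$$\begin{pmatrix}C&I\\-S&-N\end{pmatrix}=\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad\tilde{\mathcal H}=\begin{pmatrix}2&-4\\-8&-2\end{pmatrix},\qquad\begin{pmatrix}\tilde C\\-\tilde S\end{pmatrix}=\begin{pmatrix}1\\0\end{pmatrix}.$$
All the rank conditions of Proposition 4.1 hold, so $J$ is rigid. Three generic terminal values determine it among all regular costs with time-dependent weights, and two never do.

Two copies of this problem, driven by the same $W$ and with their costs added, satisfy A1–A5 and have a splitting with $k=2$. So the case $k\ge2$ of Theorem 3.1 does occur.

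**Example 5.2** ([9, Example 6.1]). Let
$$dY=(2Y-2\bar Y+2u-\bar u)dt+Z\,dW,\qquad 2J=\mathbb E\int_0^1\big(-Z^2+2u^2-2\bar Y\bar u-\bar Z^2-\bar u^2\big)dt .$$
Take $h=(H,1)$ with $H(t)=2/(1-e^{4(t-2)})>2$. Then
$$2J_h=Y(0)^2+\mathbb E\int_0^1\big(2(\check u+H\check Y)^2+(H-1)\check Z^2+(H-2)\bar Z^2+\bar u^2\big)dt,$$
so $J$ is regular. The optimal means are $\bar u=\bar\zeta/2$ and $\bar Y=(1+t)\bar\zeta/2$. They obey a feedback law, and A5 fails.

The costs equivalent to $J$ are exactly the regular costs of the form
$$cJ_{h'}+\int_0^1\phi(t)\big(\bar Y-(1+t)\bar u\big)^2dt,\qquad c>0,\quad h'\in\Sigma^2,\quad\phi\in L^\infty(0,1).$$
These are equivalent to $J$ because the added term has zero first variation at every optimal triple.

For the converse, note that for $J$ itself $\mathcal H=\left(\begin{smallmatrix}2&-2\\0&-2\end{smallmatrix}\right)$ and $N=-1$. So A4 and A6 hold by Proposition 4.1. Apply the proof of Theorem 4.1(ii) to three terminal values: a rich one, the constant $1$, and the one generated by $Y(0)=0$ and $Z\equiv1$.

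Condition (4.1) holds, so (4.3) follows. The function $\tilde H$ is Lipschitz because it equals $-X''/\bar Y$ along the bounded deterministic optimal triple for $\zeta=1$. The three mean triples span the plane orthogonal to $b=(1,0,-1-t)$. By (4.3), the symmetric matrix $\tilde M''-\tilde\Gamma(0,\tilde H)$ is a bounded multiple of $bb^\top$, as claimed.

## 6. Conclusion

Under A1–A5, the transformations $J\mapsto J_h$ and constant rescaling of independent subproblems generate all regular costs with the same optimal controls as $J$. Under A6 as well, the optimal controls for $2n+m$ generic terminal values determine the weights up to $J\mapsto cJ_h$, and hence determine the optimal control for every other terminal value. This number cannot be lowered.

Example 5.2 shows that arbitrary functions of time can enter the equivalence class when A5 fails. We have not obtained a general classification without A4 or A5. Our results also assume that the optimal controls are known exactly, and stability under observation errors remains open.
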